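# A Sharp Lower Bound for Estimating the Lipschitz Constant from Random Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Zhang estimate the Lipschitz constant of a function by fitting a Reverse Weibull distribution to the largest slopes of random chords of length at most $\delta$. We find the best worst-case accuracy of any estimator which sees only the values of $N$ such slopes. On a box or ball in $\mathbf R^d$, for functions with three bounded derivatives and a steepest point bounded away from the boundary, this accuracy has order $\max\{N^{-2/(2d-1)},(\delta^d/N)^{2/(3d-1)}\}$, uniformly in $\delta$. The largest sampled slope attains this order, so no fitting procedure can improve it. The lower bound holds even within a known two-parameter family of smooth functions, at functions which satisfy the Gnedenko condition.

**Key words:** Global optimisation, Lipschitz constant, slope distribution, minimax lower bound, Hellinger distance

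## 1. Introduction

A Lipschitz optimisation algorithm must be supplied with the Lipschitz constant $M$ of its objective function $g$. Strongin [8] estimated $M$ by a fixed multiple of the largest observed slope. Wood and Zhang [11], building on this and on work of de Haan [3], turned to extreme value theory. They sample pairs of points at distance at most $\delta$, keep the largest slope in each of $m$ batches of size $n$, and report the location parameter of a Reverse Weibull distribution fitted to these maxima. They justify the fit by proving the Gnedenko condition for a class of smooth univariate functions. The method remains in use [12], and the CLEVER score for neural networks [10] applies the same fit to gradient norms.

Wood and Zhang ask how their idea performs in several variables, and how $n$ and $m$ should be chosen. There is reason to expect much of the fit when the dimension $d$ is at least two. A nondegenerate steepest point then gives the Weibull shape $k=(3d-1)/2>2$. For such shapes the location parameter of an exact Weibull model can be estimated from $N$ observations with error $N^{-1/2}$, whereas their maximum has error $N^{-1/k}$ (Smith [7]). Hall [4] showed that the maximum can also be beaten when the model holds only approximately.

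Two existing kinds of lower bound leave this possibility open. If arbitrary distributions are admitted, one may conceal the endpoint by altering the extreme tail. The altered distribution, however, need not be the slope distribution of a smooth function. If arbitrary algorithms are admitted, the closest result is that of Huang, Roberts and Calliess [6]: accuracy $\epsilon$ requires of order $\epsilon^{-d}$ noiseless evaluations of a function with bounded second derivatives. The usual argument for such a bound hides a bump between the evaluation points. It gives $\epsilon^{-d/2}$ when third derivatives are bounded, and it does not apply to a fixed finite-dimensional linear family.

We show that in the worst case the fit gains at most a constant factor. On a box or ball, an estimator which sees only the slope values needs

$$N\ \asymp\ \epsilon^{-(d-1/2)}\max\{1,\delta/\sqrt\epsilon\}^{d}$$

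of them to reach accuracy $\epsilon$, even if $g$ is known to lie in a certain two-parameter family of $C^\infty$ functions. The largest slope needs no more than this for any function with three bounded derivatives and a steepest point bounded away from the boundary. The same holds on every convex body when $\delta$ is small. The constants may depend on the dimension, the domain and the bounds defining the class, but not on $N$, $\delta$ or $\epsilon$.

The upper bound is a level set calculation in the manner of Archetti *et al.* [1] and of [11]. Our contribution is the lower bound. It borrows the idea of matching moments from the theory of mixtures [5], and that of matching the low degree invariants of a group from multi-reference alignment [2]. The difficulty peculiar to slopes is that a chord has two ends. A local change in $g$ affects chords reaching across the whole domain, and these effects must cancel too.

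Section 2 constructs the functions and Section 3 draws numerical consequences. Section 4 contains the main theorem and its proof, and Section 5 lists some open questions.

## 2. The Construction

Let $\Omega\subset\mathbf R^d$ be a convex body, that is, a compact convex set with non-empty interior. We call it *unconditional* if, after a translation, it is invariant under every map $x\mapsto\sigma x=(\sigma_1x_1,\ldots,\sigma_dx_d)$ with $\sigma\in\{\pm1\}^d$. Intervals, boxes and balls are unconditional.

For $0<\delta\le\operatorname{diam}\Omega$ let $\mu_\delta$ be the uniform distribution on $\{(x,y)\in\Omega\times\Omega:|x-y|\le\delta\}$. The volume $Z_\delta$ of this set lies between two positive multiples of $\delta^d$. The *slope distribution* $F$ of $g$ is the law of $|g(x)-g(y)|/|x-y|$ under $\mu_\delta$. We write $M(g)$ for the Euclidean Lipschitz constant of $g$ on $\Omega$, and put

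$$\tau_\delta(\epsilon)=\epsilon^{d-1/2}\min\{1,\sqrt\epsilon/\delta\}^d .$$

The letters $c$ and $C$ denote positive constants, independent of $N$, $\delta$ and $\epsilon$, which may change from line to line.

We seek functions $g_+$ and $g_-$ whose Lipschitz constants differ by $2\epsilon$ and whose slope distributions $F_\pm$ are very close. In one variable the first test function of [11] will serve. On $[-1,1]$ let

$$g_-(x)=x-x^3/3,\qquad g_+=(1+2\epsilon)g_- .$$

The slope of $g_-$ between $\zeta-\rho$ and $\zeta+\rho$ is $s=1-\zeta^2-\rho^2/3$. The point $(\zeta,\rho/\sqrt3)$ is uniform on a convex set containing the origin, and the fraction of a circle about the origin which lies in this set does not increase with the radius. So the density $f_-$ of $s$ is non-decreasing on $[0,1]$, and there $f_+(s)=f_-(s/(1+2\epsilon))/(1+2\epsilon)\le f_-(s)$. Hence

$$\int|f_+-f_-|=2\Pr\{(1+2\epsilon)s>1\}\le2\Pr\{\zeta^2+\rho^2/3<2\epsilon\}\le C\tau_\delta(\epsilon).\tag{1}$$

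For $d\ge2$ rescaling is not enough, since the mean of about $\epsilon^{-2}$ slopes separates $g$ from $(1+2\epsilon)g$. We use instead several steep points of nearly equal steepness.

Let $d\ge2$ and let $\Omega$ be unconditional. Replacing $\Omega,\delta,g$ by $\lambda\Omega,\lambda\delta,\lambda g(\cdot/\lambda)$ leaves slopes unchanged, so we may assume that $\Omega$ is centred at the origin and contains $[-6,6]^d$.

**Step 1: Make a bump.** *Choose a smooth $f$ on $[0,\infty)$ with $f(R)=R-R^3$ near $0$, $f(R)=0$ for $R\ge1$, and $|f'(R)|<1$ for $R>0$. Put $b(x)=f(|x|)\,x_1/|x|$.*

Near the origin $b(x)=x_1(1-|x|^2)$. If $\alpha$ is the angle between $x$ and $e_1$, and $R=|x|$, then $|\nabla b|^2=f'(R)^2\cos^2\alpha+(f(R)/R)^2\sin^2\alpha$. Thus $|\nabla b|<1$ except at the origin, where $\nabla b=e_1$. Also

$$|\nabla b(x)|^2=1-2|x|^2-4x_1^2+O(|x|^4).\tag{2}$$

**Step 2: Reflect it.** *Let $L=\max\{x_1:(x_1,2,\ldots,2)\in\Omega\}$. Take $z_1=4$ if $1<|\delta-L|<3$, and $z_1=2$ otherwise. With $z=(z_1,2,\ldots,2)$, put*

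$$g_0(x)=\sum_{\sigma\in\{\pm1\}^d}b(\sigma x-z).$$

The summands have disjoint supports. We call the $2^d$ points $\sigma z$ the *peaks*. We have $\nabla g_0(\sigma z)=\sigma_1e_1$, and $|\nabla g_0|<1$ at all other points. The choice of $z_1$ ensures that

$$|\delta-(L+z_1)|\ge1\quad\text{and}\quad|\delta-(L-z_1)|\ge1.\tag{3}$$

**Step 3: Perturb the peaks.** *Let $\chi$ be smooth, invariant under sign changes, equal to $1$ near the peaks, and supported in small balls about them, whose radius is fixed in Lemma 5. For $t=(t_0,\ldots,t_d)$ put*

$$g_t(x)=g_0(x)\Big[1+\chi(x)\Big(t_0\prod_{i=1}^d\operatorname{sgn}x_i+\sum_{i=1}^dt_i\operatorname{sgn}x_i\Big)\Big].$$

**Output:** *The functions $g_\pm$ given by $t=(\pm\epsilon,2\epsilon,\ldots,2\epsilon)$.*

Near $\sigma z$, the function $g_\pm$ is $g_0$ multiplied by $1+\epsilon(2\sum\sigma_i\pm\prod\sigma_i)$. For $d=2$ the coefficients of $\epsilon$ are $5,-1,-1,-3$ for $g_+$ and $3,1,1,-5$ for $g_-$. These lists have equal sums and equal sums of squares, but different maxima.

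In general the coefficient is $2d\pm1$ at $z$ and at most $2d-3$ at the other peaks. Away from the peaks $|\nabla g_0|\le1-c$. So for small $\epsilon$ the point $z$ is the unique maximiser of $|\nabla g_\pm|$, it is nondegenerate by (2), and

$$M(g_\pm)=1+(2d\pm1)\epsilon.\tag{4}$$

## 3. Numerical Consequences

The figures in this section come from the proofs, not from simulation.

Consider the univariate example with unrestricted pairs, so that $\delta=2$. For $\epsilon\le1/8$ the last probability in (1) equals $\sqrt3\,\pi\epsilon$. Take $\epsilon=10^{-4}$ and $N=500$, the largest sample in Table I of [11]. Samples from $x-x^3/3$ and from $1.0002(x-x^3/3)$ can then be coupled to agree with probability above $0.72$. Every estimator therefore errs by at least $10^{-4}$, with probability above $0.36$, on one of the two. The four-decimal accuracy reported in that table cannot hold reliably for both functions.

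Table I below gives the exponents which follow from Theorem 2. Its last row is for comparison. On a box, piecewise quadratic interpolation on a grid of mesh $\sqrt\epsilon$ recovers $\nabla g$, and so $M$, to within $O(\epsilon)$.

TABLE I. Accuracy $\epsilon$ costs of order $\epsilon^{-a}$ evaluations. The entries are values of $a$.

| Information used | General $d$ | $d=1$ | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|---|
| Slopes, $\delta$ fixed | $(3d-1)/2$ | 1 | 2.5 | 4 | 14.5 |
| Slopes, $\delta\le\sqrt\epsilon$ | $d-1/2$ | 0.5 | 1.5 | 2.5 | 9.5 |
| Values at known grid points | $d/2$ | 0.5 | 1 | 1.5 | 5 |

Wood and Zhang observed that a small $\delta$ helps. The worst-case cost falls in proportion to $\delta^d$ until $\delta$ reaches $\sqrt\epsilon$, and after that its order does not change.

## 4. The Lower Bound

An *estimator* is any function, possibly randomised, of $N$ independent observations. For probability measures we write $\|P-Q\|=\int|dP-dQ|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $H^2(P,Q)\le\|P-Q\|$, and neither quantity increases when a map is applied to the observation. We use Le Cam's two-point bound, for which see [9, §2.4].

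PROPOSITION 1. *Suppose that $M_+-M_-=2\epsilon$ and $H^2=H^2(F_+,F_-)\le1$. Then every estimator $\hat M$ satisfies*

$$\max_\pm\Pr\nolimits_{F_\pm}\{|\hat M-M_\pm|\ge\epsilon\}\ge\tfrac14(1-H^2/2)^{2N}\ge\tfrac14e^{-2NH^2}.$$

Let $\mathcal G(A,r)$ consist of those $g\in C^3(\Omega)$ whose first three derivatives have operator norm at most $A$, and for which $|\nabla g|$ has a global maximiser at distance at least $r$ from the boundary. Recall that $F$ satisfies the Gnedenko condition with shape $k$ if $(1-F(M-av))/(1-F(M-v))\to a^k$ as $v\to0+$, for each $a>0$.

THEOREM 2. *Let $\Omega$ be a convex body in $\mathbf R^d$, with $d\ge1$. Let $0<\delta\le\operatorname{diam}\Omega$ and $N\ge1$.*

*(1) There is $c=c(\Omega,A,r)>0$ such that, for $g\in\mathcal G(A,r)$ and $0<\epsilon\le1$, the largest $l_N$ of $N$ slopes satisfies*

$$\Pr\{M(g)-l_N\ge\epsilon\}\le e^{-cN\tau_\delta(\epsilon)}.$$

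*(2) Suppose that $\Omega$ is unconditional. There are positive constants $A,r,C,\epsilon_0$ depending only on $\Omega$, and $C^\infty$ functions $g_0,\phi_1,\phi_2$ depending only on $\Omega$ and $\delta$, such that for $0<\epsilon\le\epsilon_0$ the functions $g_\pm=g_0+\epsilon(\phi_1\pm\phi_2)$ have the following properties.*

*(a) Both lie in $\mathcal G(A,r)$, and $M(g_+)-M(g_-)=2\epsilon$. Each $|\nabla g_\pm|$ has a unique maximiser, which is nondegenerate. Both slope distributions $F_\pm$ satisfy the Gnedenko condition with shape $(3d-1)/2$.*

*(b) $H^2(F_+,F_-)\le C\tau_\delta(\epsilon)$ and $\|F_+-F_-\|\le C\epsilon^{d-1/2}$.*

*(c) Every estimator based on $N$ slopes satisfies*

$$\max_\pm\Pr\nolimits_{F_\pm}\{|\hat M-M(g_\pm)|\ge\epsilon\}\ge\tfrac14e^{-CN\tau_\delta(\epsilon)}.$$

The main task is (b), for which we prepare four lemmas. In them $d\ge2$, $\beta=d-1/2$, and $g_t$ is the family of Section 2.

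Describe a chord by $x=\zeta-\rho\theta$ and $y=\zeta+\rho\theta$, where $\theta$ is a unit vector, and let $\ell=2\rho$ be its length. Then

$$dx\,dy=2^d\rho^{d-1}\,d\zeta\,d\theta\,d\rho=\ell^{d-1}\,dy\,d\theta\,d\ell .$$

The signed slope

$$S_t(\zeta,\theta,\rho)=\frac{g_t(y)-g_t(x)}{2\rho}=\frac12\int_{-1}^1\theta\cdot\nabla g_t(\zeta+u\rho\theta)\,du$$

is smooth in $t$ and on the whole of $X=\mathbf R^d\times S^{d-1}\times\mathbf R$. Let $P_t$ be its law under $\mu_\delta$, and let $P_\pm$ be the laws for $g_\pm$. These laws are symmetric about zero. For a function or measure $G$ depending on $t$, define the mixed difference

$$\Delta G=2^{-d}\sum_{\gamma\in\{\pm1\}^{d+1}}\gamma_0\gamma_1\cdots\gamma_d\;G(\gamma_0\epsilon,2\gamma_1\epsilon,\ldots,2\gamma_d\epsilon).$$

LEMMA 3. *We have $P_+-P_-=\Delta P$. If $G$ is a smooth function on the cube $|t|_\infty\le2\epsilon$, then*

$$|\Delta G|\le(2\epsilon)^{d+1}\max|\partial_{t_0}\partial_{t_1}\cdots\partial_{t_d}G|.$$

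*Proof.* We have $g_t(\sigma x)=g_{t'}(x)$, where $t'=(t_0\prod\sigma_i,\sigma_1t_1,\ldots,\sigma_dt_d)$. Since $\mu_\delta$ is invariant under $\sigma$, the law $P_t$ is unchanged when an even number of the coordinates of $t$ change sign. Hence the $2^d$ measures with a plus sign in $\Delta P$ all equal $P_+$, and the other $2^d$ all equal $P_-$. For the second claim, $2^d\Delta G$ is the integral of the mixed derivative over $[-\epsilon,\epsilon]\times[-2\epsilon,2\epsilon]^d$. ∎

As $\Delta$ is linear, we may now cut $P_t$ into pieces and treat each separately. The pieces need have no symmetry. They will be of the following two kinds.

LEMMA 4. *(1) Let $S(t,\xi,\eta)$ be smooth, with $\partial_\xi S(0,\xi,\eta)\ne0$ on a compact box $I\times U$, where $I$ is an interval. Let $w\ge0$ be smooth and supported in the interior of the box, and let $\nu$ be a finite measure on $U$. For small $t$, the image of $w\,d\xi\,\nu(d\eta)$ under $S(t,\cdot)$ has a density which is smooth in $t$. Each of its $t$-derivatives is bounded by $C\nu(U)$, with $C$ independent of $\nu$.*

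*(2) Let $V$ be a closed ball in $\mathbf R^j$. Let $S(\lambda,\xi)$ be smooth, with negative definite Hessian in $\xi$ throughout $V$, and with its maximum $M(\lambda)$ at an interior point $\xi(\lambda)$. Let $w(\lambda,\xi)\ge0$ be smooth and vanish near the boundary of $V$. Then $M$ is smooth, and the image of $w\,d\xi$ under $S(\lambda,\cdot)$ has density*

$$(M(\lambda)-s)^{j/2-1}B(\lambda,M(\lambda)-s)\qquad(s<M(\lambda)).$$

*Here $B(\lambda,v)$ is smooth for $v\ge0$, and $B(\lambda,0)>0$ whenever $w(\lambda,\xi(\lambda))>0$.*

*Proof.* (1) For small $t$ and fixed $\eta$, change variable from $\xi$ to $s=S$. The resulting density $w/|\partial_\xi S|$, extended by zero, is smooth in $(t,s,\eta)$ with bounded derivatives. Now integrate against $\nu$.

(2) By the implicit function theorem $\xi(\lambda)$ and $M(\lambda)$ are smooth. For a unit vector $\omega$ and real $R$, Taylor's formula gives

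$$M(\lambda)-S(\lambda,\xi(\lambda)+R\omega)=R^2Q(\lambda,R,\omega),$$

with $Q$ smooth and positive. Put $u=R\sqrt Q$. Strict concavity gives $\partial_Ru>0$, so there is a smooth inverse $R(\lambda,u,\omega)$. It changes sign when $(u,\omega)$ is replaced by $(-u,-\omega)$. In polar coordinates the density of $u>0$ is $u^{j-1}E(\lambda,u)$, where

$$E(\lambda,u)=\int_{S^{j-1}}w(\lambda,\xi(\lambda)+R\omega)\,(R/u)^{j-1}\,\partial_uR\;d\omega$$

and the integrand is extended by zero. This function is smooth and even in $u$. The operator $u^{-1}\partial_u$ preserves smooth even functions, so $E(\lambda,u)=2B(\lambda,u^2)$ with $B$ smooth. Substituting $u^2=M(\lambda)-s$ gives the formula, and the positivity is evident at $u=0$. ∎

LEMMA 5. *The support of $\chi$ can be chosen, depending only on $\Omega$ and $z$, so that the following holds for small $t$, uniformly over $\delta$ satisfying (3). On $[0,\infty)$ the law $P_t$ is a sum of the following non-negative measures:*

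*(1) a measure independent of $t$;*

*(2) a measure on $[0,1-v_1]$, for a fixed $v_1>0$, whose density has bounded $t$-derivatives of each order;*

*(3) $2^d$ measures with densities of the form*

$$\frac1{Z_\delta}\int_0^{\min\{\delta/2,\rho_1\}}q(\rho,t,s)\,\rho^{d-1}d\rho,\qquad q=(M(\rho,t)-s)_+^{\beta-1}B(\rho,t,M(\rho,t)-s).$$

*Here $\rho_1>0$ and the smooth functions $M$ and $B$ are independent of $\delta$, with $M(\rho,0)=1-\rho^2$ and $B(0,0,0)>0$.*

*Proof.* Let $X_\Omega\subset X$ be the compact set where $\rho\ge0$ and $x,y\in\Omega$. Let $K\subset X_\Omega$ be the compact set where $x$ or $y$ is a peak. We have $|S_0|<1$ on $X_\Omega$ except at the *top points* $(\sigma z,\pm e_1,0)$. We cover $K$ by coordinate neighbourhoods which depend only on $g_0$ and $\Omega$.

Near the top point $(z,e_1,0)$ put $\zeta'=\zeta-z$ and $\theta'=(\theta_2,\ldots,\theta_d)$. Use the coordinates $\rho$ and $\xi=(\zeta',\theta')\in\mathbf R^{2d-1}$. The cubic form of $b$ gives

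$$\begin{aligned}S_0&=\theta_1(1-\rho^2-|\zeta'|^2)-2\zeta_1'(\zeta'\cdot\theta)\\&=1-\rho^2-\tfrac12(1-\rho^2)|\theta'|^2-|\zeta'|^2-2(\zeta_1')^2+O(|\xi|^3).\end{aligned}\tag{5}$$

On a small neighbourhood $V\times[-\rho_1,\rho_1]$, therefore, $S_0>1/2$, the Hessian in $\xi$ is negative definite, and the maximum over $\xi$ is $1-\rho^2$, attained at $\xi=0$. Reflections and the reversal $\theta\mapsto-\theta$ give disjoint neighbourhoods of all the top points. On half of them $S_0<-1/2$.

Now take any other point of $K$. By reversal we may suppose that $x$ is a peak. Use the coordinates $(y,\theta,\ell)$, in which $S_0=(g_0(y)-g_0(y-\ell\theta))/\ell$. Near our point $x$ remains in $\Omega$, so

$$\mu_\delta=Z_\delta^{-1}\,\mathbf 1\{y\in\Omega\}\,\mathbf 1\{0<\ell\le\delta\}\,\ell^{d-1}\,dy\,d\theta\,d\ell .$$

We find one coordinate $\xi$ such that $\partial_\xi S_0\ne0$ and, locally, neither indicator depends on $\xi$.

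*Case 1: $\theta\ne\pm e_1$.* The derivative of $S_0$ along a vector $\omega$ tangent to the sphere is $\omega\cdot\nabla g_0(x)=\pm\omega_1$, and this holds also when $\ell=0$. It is non-zero for some $\omega$, and we take $\xi$ to be a corresponding coordinate of $\theta$.

*Case 2: $\theta=\pm e_1$, $\ell>0$ and $y$ is interior to $\Omega$.* Take $\xi=y_1$, so that $\partial_\xi S_0=(\partial_1g_0(y)-\partial_1g_0(x))/\ell$. The line through $x$ and $y$ contains just one other peak, and there $\partial_1g_0$ has the opposite sign. Elsewhere on the line $|\partial_1g_0|<1$. So the derivative is non-zero.

*Case 3: $\theta=\pm e_1$ and $y\in\partial\Omega$.* Take $\xi=\ell$. Then $\partial_\xi S_0=(\theta\cdot\nabla g_0(x)-S_0)/\ell\ne0$, because $|S_0|<1$. Here $\ell=L\pm z_1\ge2$. By (3) the second indicator is constant while $\ell$ varies by at most $1/2$, and it vanishes unless $\delta\ge2$.

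In each case choose a small closed coordinate box on which $\partial_\xi S_0\ne0$ and $|S_0|<1$. Write $\eta$ for the remaining coordinates. On the box, $\mu_\delta$ is a smooth function independent of $\delta$ times $d\xi\,\nu_\delta(d\eta)$. The mass of $\nu_\delta$ is bounded uniformly in $\delta$, since $Z_\delta\ge c\delta^d$.

The interiors of finitely many of these neighbourhoods cover $K$. Choose smooth $w_i\ge0$ supported in these interiors, with $\sum w_i\le1$ everywhere and $\sum w_i=1$ on an open set $W\supset K$. A top point lies only in its own neighbourhood, so its weight equals $1$ there. The chords in the compact set $X_\Omega\setminus W$ have their ends at least some fixed distance from the peaks. Choose the radius in Step 3 smaller than this distance, and smaller than $1$.

Then $S_t=S_0$ almost everywhere for the measure $(1-\sum w_i)\mu_\delta$, whose image is the measure (1). The boxes give the measure (2), by Lemma 4(1). For small $t$ the negative top points contribute nothing on $[0,\infty)$. At each positive top point the Hessian remains negative definite and the maximum remains interior. Lemma 4(2), with $j=2d-1$ and $\lambda=(\rho,t)$, then gives the measures (3). ∎

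Fix $C_0\ge1$ such that each function $M$ of Lemma 5 satisfies

$$|M(\rho,t)-(1-\rho^2)|\le C_0\epsilon\qquad\text{for }|t|_\infty\le2\epsilon.\tag{6}$$

From now on we write $s=1-v$.

LEMMA 6. *For small $\epsilon$, the law $P_+$ dominates the measure $c\,v^{-1}\tau_\delta(v)\,dv$ on $4C_0\epsilon\le v\le1$.*

*Proof.* First let $v\le v_0$, where $v_0$ is a small constant, and use one of the measures (3) of Lemma 5. If $\rho\le\frac12\min\{\delta,\sqrt v\}$, then (6) gives $v/2\le M(\rho,t)-s\le2v$. Also $B\ge c$ there, by continuity. So the density is at least $c\,v^{\beta-1}\delta^{-d}\min\{\delta,\sqrt v\}^d$, which is the required bound.

For $v_0\le v\le1$ we have $\tau_\delta(v)/v\le1$, so a constant lower bound suffices. Choose a small $a>0$ such that $S_t>1-v_0$ whenever $|t|$, $|\zeta-z|$, $\rho$ and the angle between $\theta$ and $e_1$ are all at most $a$. Fix such $t$, $\zeta$ and $\rho$. As a function of $\theta$, the slope $S_t$ is odd, and its Lipschitz constant is at most $M(g_t)\le2$.

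Along each meridian from $e_1$ to $-e_1$, between the polar angles $a$ and $\pi-a$, the slope therefore takes every value in $[0,1-v_0]$. The preimage of a Borel set $E\subset[0,1-v_0]$ on this arc has length at least $|E|/2$. Integrating over the meridians, over $|\zeta-z|\le a$ and over $\rho\le\min\{a,\delta/2\}$ gives $P_+(E)\ge c|E|$. ∎

*Proof of Theorem 2.* (1) We may suppose that $M=M(g)>0$. Let $z$ be a maximiser of $|\nabla g|$ at distance at least $r$ from the boundary, and put $e=\nabla g(z)/M$. Write

$$\theta\cdot\nabla g(\zeta)=e\cdot\nabla g(\zeta)+(\theta-e)\cdot(\nabla g(\zeta)-\nabla g(z))-\tfrac12M|\theta-e|^2 .$$

The first term has an interior maximum $M$ at $z$, so it is at least $M-\frac12A|\zeta-z|^2$. The second is at least $-A|\theta-e||\zeta-z|$. The signed slope differs from $\theta\cdot\nabla g(\zeta)$ by at most $A\rho^2/6$. It is therefore at least

$$M-A(|\zeta-z|^2+|\theta-e|^2+\rho^2).$$

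Let $a=\frac12\min\{1,r,A^{-1/2}\}$. A chord with $|\zeta-z|$, $|\theta-e|$ and $\rho$ all at most $a\sqrt\epsilon$ lies in $\Omega$ and has slope greater than $M-\epsilon$. Such chords have probability at least

$$c\,\epsilon^{d/2}\epsilon^{(d-1)/2}\min\{\sqrt\epsilon,\delta\}^d/\delta^d=c\,\tau_\delta(\epsilon),$$

and (1) follows by independence.

(2) Property (c) follows from (a), (b) and Proposition 1. For $d=1$, rescale $\Omega$ to $[-1,1]$ and take $g_0=\phi_1=\phi_2=x-x^3/3$. Then (b) follows from inequality (1), the Gnedenko condition is the case $p=1$ of [11, Theorem 2], and the rest of (a) is immediate.

Let $d\ge2$ and take the functions of Section 2. There are only two possible points $z$, so all constants can be chosen independently of $\delta$. Apart from the Gnedenko condition, (a) follows from the construction and (4).

Slopes of $g_\pm$ close to $M=M(g_\pm)$ arise only near $(z,\pm e_1,0)$, where the signed slope equals $MS_0$. By (5), $1-S_0$ is a positive definite quadratic form in $(\xi,\rho)$ plus terms of higher order. The weight is $\rho^{d-1}$ times a continuous positive function. Scaling $(\xi,\rho)$ by $\sqrt v$ shows that $v^{-(3d-1)/2}(1-F_\pm(M-v))$ has a finite positive limit as $v\to0+$. This completes (a).

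It suffices to prove (b) for $P_\pm$. By Lemmas 3 and 5, $P_+-P_-$ has a density $p$, which is even. We bound it at $s=1-v\ge0$. The measure (1) of Lemma 5 contributes nothing, and the measure (2) contributes at most $C\epsilon^{d+1}\mathbf 1\{v\ge v_1\}$.

For a measure (3), put $u=v-\rho^2\le1$ and apply (6). There are three ranges.

- If $u<-C_0\epsilon$, then $\Delta q=0$.
- If $|u|\le2C_0\epsilon$, then every term of $\Delta q$ is at most $C\epsilon^{\beta-1}$ in absolute value.
- If $u>2C_0\epsilon$, then $u/2\le M(\rho,t)-s\le2u$ on the whole cube $|t|_\infty\le2\epsilon$. Lemma 3 gives $|\Delta q|\le C\epsilon^{d+1}u^{\beta-1-(d+1)}=C\epsilon^{d+1}u^{-5/2}$.

In all three ranges $|\Delta q|\le C\kappa(v-\rho^2)$, where

$$\kappa(u)=\epsilon^{d+1}(\epsilon+|u|)^{-5/2}\,\mathbf 1\{u\ge-C_0\epsilon\},\qquad\int\kappa\le C\epsilon^\beta .$$

We conclude that

$$|p(1-v)|\le C\epsilon^{d+1}\mathbf 1\{v\ge v_1\}+Ch(v),\qquad h(v)=\delta^{-d}\int_0^{\delta/2}\kappa(v-\rho^2)\rho^{d-1}d\rho.\tag{7}$$

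By Fubini's theorem $\int h\le C\epsilon^\beta$, and hence $\|P_+-P_-\|\le C\epsilon^\beta$. This is the second bound in (b). It implies the first when $\delta^2\le\epsilon$, for then $\tau_\delta(\epsilon)=\epsilon^\beta$.

Suppose now that $\delta^2>\epsilon$, so that $\tau_\delta(\epsilon)=\delta^{-d}\epsilon^{(3d-1)/2}$. The singular parts of $P_+$ and $P_-$ agree. For their densities we use $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/a\}$. With Lemma 6 and (7), and for $4C_0\epsilon<v_1$, this gives

$$H^2(P_+,P_-)\le C\epsilon^{2d+2}+C\int_{-\infty}^{4C_0\epsilon}h(v)\,dv+C\int_{4C_0\epsilon}^1\frac{v\,h(v)^2}{\tau_\delta(v)}\,dv.\tag{8}$$

The first term is at most $C\tau_\delta(\epsilon)$, since $\delta$ is bounded. Only values $\rho^2\le5C_0\epsilon$ contribute to the second, which is therefore at most $C\epsilon^\beta(\sqrt\epsilon/\delta)^d=C\tau_\delta(\epsilon)$.

In the third term, the values of $\rho$ which contribute to $h(v)$ satisfy $\rho^2\le2\min\{v,\delta^2\}$. Since $d\ge2$ and $\int_0^\infty\kappa(v-\rho^2)\rho\,d\rho\le C\epsilon^\beta$, we obtain

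$$h(v)\le C\epsilon^\beta\delta^{-d}\min\{v,\delta^2\}^{d/2-1},\qquad\frac{v\,h(v)}{\tau_\delta(v)}\le\frac{C\epsilon^\beta v^{1-\beta}}{\min\{v,\delta^2\}}.$$

The range $v\le\delta^2$ thus contributes at most

$$C\epsilon^{2d-1}\delta^{-d}\int_\epsilon^\infty v^{-(d+1)/2}dv\le C\delta^{-d}\epsilon^{(3d-1)/2}=C\tau_\delta(\epsilon).$$

On the range $v\ge\delta^2$ we have $vh(v)/\tau_\delta(v)\le C\epsilon^\beta\delta^{-2\beta}$, because $\beta>1$. This range contributes at most

$$C\epsilon^\beta\delta^{-2\beta}\int h\le C(\epsilon/\delta)^{2d-1}=C\tau_\delta(\epsilon)(\sqrt\epsilon/\delta)^{d-1}\le C\tau_\delta(\epsilon).$$

Every term of (8) is now bounded by $C\tau_\delta(\epsilon)$, which proves (b). ∎

The solution of $N\tau_\delta(\epsilon)=1$ is

$$\epsilon_N=\max\{N^{-2/(2d-1)},\ (\delta^d/N)^{2/(3d-1)}\}.$$

Since $\tau_\delta(a\epsilon)\ge\sqrt a\,\tau_\delta(\epsilon)$ for $a\ge1$, and the error of $l_N$ never exceeds $A$, integrating part (1) bounds its mean error by $C\epsilon_N$. Part (2), applied with $\epsilon=\min\{\epsilon_N,\epsilon_0\}$, gives the matching lower bound. So for unconditional $\Omega$, large $A$ and small $r$,

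$$c\,\epsilon_N\le\inf_{\hat M}\sup_{g\in\mathcal G(A,r)}\mathbf E|\hat M-M(g)|\le\sup_{g\in\mathcal G(A,r)}\mathbf E|l_N-M(g)|\le C\epsilon_N .$$

Note that the estimator in (c) may know $g_0$, $\phi_1$, $\phi_2$ and $\epsilon$. A single value of the function at a suitable known point would then reveal the remaining sign. The difficulty comes entirely from keeping only the slopes.

We end with two extensions. The first dispenses with the symmetry of $\Omega$ for short chords, and allows $\delta$ to be tuned during sampling. The second concerns the gradient norms used in [10].

PROPOSITION 7. *For every convex body $\Omega$ there is $\delta_0>0$ such that Theorem 2(2) holds for all $\delta\le\delta_0$, with $g_0,\phi_1,\phi_2$ independent of $\delta$. If each slope is drawn with its own $\delta\in(0,\delta_0]$, chosen in the light of the earlier slopes, then every estimator still satisfies*

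$$\max_\pm\Pr\{|\hat M-M(g_\pm)|\ge\epsilon\}\ge\tfrac12\exp(-CN\epsilon^{d-1/2})\qquad(0<\epsilon\le\epsilon_0).$$

*Proof.* For $d=1$ the first claim is already proved. For $d\ge2$, translate and rescale so that $\Omega$ contains the cube $\Omega'=[-6,6]^d$. Carry out the construction on $\Omega'$ with $\delta\le1$. Then $z_1=2$, and $g_\pm$ vanish outside $[-3,3]^d$. A sampled chord with an end outside $\Omega'$ has slope zero. So each slope distribution on $\Omega$ is a mixture of that on $\Omega'$ with an atom at zero, with the same weights for both signs. Such mixing preserves (a) and (b), and hence (c).

For the second claim, run the procedure on $g_+$ and $g_-$ with the same auxiliary randomness. While the slopes agree the same $\delta$ is chosen, and by (b) the next slopes can be coupled to agree with probability at least $1-C\epsilon^{d-1/2}$. If all $N$ slopes agree, the two estimates coincide, and one of them errs by at least $\epsilon$. ∎

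PROPOSITION 8. *Let $\Omega$ be a convex body with $d\ge2$, and suppose that the observations are the values of $|\nabla g|$ at $N$ independent uniform points. For large $A$ and small $r$, the minimax mean error over $\mathcal G(A,r)$ has order $N^{-2/d}$. The largest observation attains this order, and the lower bound holds within a two-parameter family.*

*Proof.* The upper bound follows from $|\nabla g(x)|\ge M-\frac12A|x-z|^2$, which was obtained in the proof of Theorem 2(1).

For the lower bound take $g_0$ as in Proposition 7. By (2), each peak is the centre of a ball on which $|\nabla g_0|$ has negative definite Hessian. Choose smooth weights with values in $[0,1]$, supported inside these balls and equal to $1$ near the peaks. Then choose $\chi$ supported where the weights equal $1$.

Lemma 3 holds for the law of $|\nabla g_t|$, with the same proof. This law is a measure independent of $t$ plus $2^d$ measures as in Lemma 4(2), with $j=d$. The three ranges used before (7) bound their mixed differences by $C\epsilon^{d+1}(\epsilon+|v|)^{-d/2-2}$, whose integral is at most $C\epsilon^{d/2}$. Now apply Proposition 1 with $\epsilon=cN^{-2/d}$. ∎

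## 5. Summary and Future Directions

We have determined the worst-case accuracy, over $\mathcal G(A,r)$, of Lipschitz constant estimation from slope values. The result covers every $\delta$ on an unconditional body and small $\delta$ on any convex body. No choice of $n$, $m$ or fitting method improves the order attained by the largest of the $N=nm$ slopes. This does not exclude better constants, or faster convergence for one fixed function, since our pair $g_\pm$ depends on $\epsilon$.

Three questions remain. Our example uses $2^d$ nearly equal peaks, so what is the best rate when one peak exceeds all others by a fixed margin? Does the lower bound survive for long chords on a body with no symmetry? And can the smooth functions used here be replaced, for $d\ge2$, by polynomials of bounded degree?
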